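# Sharp bounds on the inertial tolerance in the projection and contraction method for pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial projection and contraction method of Tian and Xu caps the length of its $n$th inertial step at a tolerance $\epsilon_n$. It is known to converge strongly to the minimum-norm solution $p$ when $\epsilon_n=o(\alpha_n)$, where $\alpha_n$ is the anchoring weight. We determine how far this condition can be relaxed. Put $E_1=0$ and $E_{n+1}=(1-\alpha_n)E_n+\epsilon_n^2$. For Lipschitz continuous, pseudomonotone, sequentially weakly continuous operators and any inertial bound $\theta<1$, we prove that $\limsup\|x_n-p\|^2\le C\limsup E_n$. In particular, $\epsilon_n=o(\sqrt{\alpha_n})$ suffices.

Our main result is a matching lower bound. Suppose that $\theta$ exceeds an explicit threshold, the largest permitted inertia is used, and the averaging parameters tend to their upper bound. Then one monotone operator on $\mathbb R^3$ gives the reverse inequality for every nonincreasing $\{\epsilon_n\}$, on a nonempty open set of starting points. In this setting the condition $E_n\to0$ is therefore necessary and sufficient, and the iterates can be unbounded although $\epsilon_n\to0$. If, in addition, $\theta$ lies in an explicit interval, $\epsilon_{n+1}/\epsilon_n\to1$, and $\epsilon_n^2/\alpha_n$ has a positive finite limit, we find the exact worst-case asymptotic error.

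**MSC:** 47H05; 47J25; 65K15

**Keywords:** Variational inequality problem; Inertial method; Projection and contraction method; Minimum-norm solution; Lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed, and convex, and $A:H\to H$ is an operator. The variational inequality problem asks for $x^*\in\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

We write $VI(\Omega,A)$ for its solution set.

The extragradient method of Korpelevich [1] solves monotone problems with two projections per iteration. The projection and contraction method of He [2] and Sun [3] needs only one. Such methods are often applied at the inertial point

$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

For the proximal method, Alvarez and Attouch [4] proved weak convergence when $0\le\theta_n\le\theta<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. They also showed that the series condition can be dropped if $\{\theta_n\}$ is nondecreasing and $\theta<1/3$. With a relaxation parameter $\rho\in(0,2)$, the corresponding restriction is

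$$\theta(1+\theta)<\frac{2-\rho}{\rho}(1-\theta)^2; \tag{1.2}$$

see Attouch and Cabot [5] and Maulén, Fierro, and Peypouquet [6]. Dong et al. [7] studied the inertial projection and contraction method.

To obtain strong convergence, one adds an anchoring term with weights $\alpha_n\to0$. This was combined with inertia by Maingé [8] and, for inertial parameters below $1/3$, by Shehu, Li, and Dong [9]. In 2021, Tian and Xu [10] allowed every $\theta\in(0,1)$ in the scheme

$$x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n,$$

where $z_n$ is a projection and contraction step from $w_n$. They proved strong convergence to the minimum-norm solution $p$ of a pseudomonotone problem under the rule

$$\theta_n\|x_n-x_{n-1}\|\le\epsilon_n,\qquad\epsilon_n=o(\alpha_n). \tag{1.3}$$

Rules of this kind also appear in [11, 12]. To our knowledge, the weakest admissible condition on $\epsilon_n$ has not been identified when (1.2) fails.

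In this paper we identify it. Define

$$E_1=0,\quad E_{n+1}=(1-\alpha_n)E_n+\epsilon_n^2,\qquad E=\limsup_{n\to\infty}E_n,\qquad\kappa=\limsup_{n\to\infty}\frac{\epsilon_n^2}{\alpha_n}. \tag{1.4}$$

Let $\alpha$ be the relaxation factor in $z_n$, let $b$ be the upper bound of $\{\beta_n\}$, and put $\rho=\alpha b$. Let $\theta_*$ be the value of $\theta$ at which (1.2) becomes an equality. For operators that are Lipschitz continuous, pseudomonotone, and sequentially weakly continuous, we prove the following.

1. For every $\theta\in(0,1)$, we have $\limsup\|x_n-p\|^2\le CE$, with an explicit $C$ (Theorem 3.4). Thus each of the conditions $\epsilon_n=o(\sqrt{\alpha_n})$ and $\sum\epsilon_n^2<\infty$ gives strong convergence.
2. Suppose that $\theta>\theta_*$, $\beta_n\to b$, and the largest permitted $\theta_n$ is used. Then one monotone problem in $\mathbb R^3$ satisfies $\limsup\|x_n-p\|^2\ge c_0E$ for every nonincreasing $\{\epsilon_n\}$ and suitable starting points, with $c_0>0$ (Theorem 3.6).
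3. Keep these assumptions on $\theta$, $\beta_n$, and $\theta_n$. Suppose that $\epsilon_{n+1}/\epsilon_n\to1$, $\epsilon_n^2/\alpha_n\to\kappa\in(0,\infty)$, and $\theta$ is at most a second explicit threshold $\theta_{**}$. Then the supremum of $\limsup\|x_n-p\|^2$ over all problems and starting points is exactly (Corollary 3.8)

$$\frac{\kappa}{2\theta^2}\Big[\theta(1+\theta)-\frac{2-\rho}{\rho}(1-\theta)^2\Big].$$

The solution set in our example is a ray. Inertia sustains a rotation around this ray, with amplitude of order $\epsilon_n$. At distance $t$ from $p$, the rotation pushes the iterates along the ray by about $\epsilon_n^2/t$ per step, while the anchor pulls them back by about $\alpha_nt$. The two effects balance when $t$ is of order $\epsilon_n/\sqrt{\alpha_n}$.

The threshold $\theta_*$ is not new: it comes from [4, 5]. The weights in our Lyapunov function are those of [5], and rotations are a standard test for inertial instability. A drift caused by sustained oscillations is also known for gradient descent at the edge of stability [13]. Our contribution is the two-sided estimate in terms of the tolerances, together with its exact constant.

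Section 2 collects the tools and introduces the example. Section 3 contains the upper and lower bounds, and Sect. 4 evaluates them for the parameters used in [10].

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_\Omega$ is the metric projection onto $\Omega$.

**Lemma 2.1** ([14]) *For $x\in H$ and $z\in\Omega$, we have $z=P_\Omega x$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in\Omega$.*

**Definition 2.2** The operator $A$ is *pseudomonotone on $\Omega$* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in\Omega$. We call problem (1.1) *admissible* if:

- $A$ is $L$-Lipschitz continuous on $H$ for some $L>0$;
- $A$ is pseudomonotone and sequentially weakly continuous on $\Omega$;
- $VI(\Omega,A)\neq\emptyset$.

**Lemma 2.3** ([15]) *Let $A$ be continuous and pseudomonotone on $\Omega$, and let $q\in\Omega$. Then $q\in VI(\Omega,A)$ if and only if $\langle Ax,x-q\rangle\ge0$ for all $x\in\Omega$.*

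Consequently, the solution set of an admissible problem is closed and convex. We put $p=P_{VI(\Omega,A)}0$.

**Lemma 2.4** ([16]) *Let $\lambda_n\in(0,1)$ and $\sum\lambda_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\delta_n$ for large $n$, then $\limsup a_n\le\limsup\delta_n$.*

This form follows by applying the usual lemma to $\max\{a_n-\delta,0\}$, where $\delta>\limsup\delta_n$.

Suppose that $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Applying Lemma 2.4 to $\pm E_n$ gives

$$\liminf_{n\to\infty}\epsilon_n^2/\alpha_n\le E\le\kappa. \tag{2.1}$$

Moreover, $E_n=\sum_{k<n}\epsilon_k^2\prod_{k<j<n}(1-\alpha_j)$. By dominated convergence, $\sum\epsilon_n^2<\infty$ implies $E=0$.

**Example 2.5** Let $H=\mathbb R\times\mathbb C\cong\mathbb R^3$, with points $x=(t,u)$ and $\|x\|^2=t^2+|u|^2$. For $\sigma,\omega>0$, put $\lambda=\sigma+\mathrm i\omega$ and

$$Bx=\big(-2\sigma(\|x\|-t),\ \lambda u\big). \tag{2.2}$$

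This operator is positively homogeneous and $(\omega+5\sigma)$-Lipschitz continuous. For $x'=(t',u')$,

$$\langle Bx-Bx',x-x'\rangle=\sigma\big[\|x-x'\|^2+(t-t')^2-2(t-t')(\|x\|-\|x'\|)\big].$$

The bracket lies between $(\|x-x'\|-|t-t'|)^2$ and $(\|x-x'\|+|t-t'|)^2$. Hence

$$0\le\langle Bx-Bx',x-x'\rangle\le4\sigma\|x-x'\|^2. \tag{2.3}$$

Thus $B$ is monotone. For $\Omega=H$ and any positive multiple $A$ of $B$, the problem is admissible. Its solution set is the ray $\{(t,0):t\ge0\}$, and $p=0$.

## 3 Main results

We study the algorithm of [10] with its condition $\epsilon_n=o(\alpha_n)$ removed.

**Algorithm 1** Take $\gamma>0$, $l,\mu,\theta\in(0,1)$, $\alpha\in(0,2)$, and $x_0,x_1\in\Omega$. For $n\ge1$, compute

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_\Omega(w_n-\tau_nAw_n),\\ d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\\ z_n=w_n-\alpha\eta_nd_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n.\end{cases} \tag{3.1}$$

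The parameters satisfy:

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

(b) $\epsilon_n>0$;

(c) $0\le\theta_n\le\bar\theta_n:=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, where $\bar\theta_n=\theta$ if $x_n=x_{n-1}$;

(d) $\tau_n$ is the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$;

(e) $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise;

(f) $\beta_n\in[a,b]\subset(0,1)$.

We use the constants

$$\rho=\alpha b,\quad c=\frac{2-\rho}{\rho},\quad T=\frac1{1-\theta},\quad K=c(1-\theta),\quad\Lambda=\frac{\theta(1+\theta)-c(1-\theta)^2}{\theta^2},$$

$$\theta_*=\frac{2c}{2c+1+\sqrt{8c+1}},\qquad\theta_{**}=\frac{4c}{3c+1+\sqrt{c^2+6c+1}}.$$

For $\theta\in(0,1)$, the inequality $\theta>\theta_*$ is equivalent to $\Lambda>0$, and $\theta\le\theta_{**}$ is equivalent to $\theta\le K(2-\theta)$. It follows that $0<\theta_*<\theta_{**}<1$. Put

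$$Q(s)=\Big(1+\frac K\theta\Big)s^2+(1-K)s-K(1-\theta),\qquad\Gamma=\max\Big\{0,\sup_{0<s\le\theta}\frac{Q(s)}{s^2}\Big\}.$$

The function $Q(s)/s^2$ is a concave quadratic in $1/s$. Its vertex lies to the left of or at $1/\theta$ exactly when $\theta\le\theta_{**}$. Since $Q(\theta)=\Lambda\theta^2$, we get

$$\Gamma=\begin{cases}0,&\theta\le\theta_*,\\ \Lambda,&\theta_*<\theta\le\theta_{**},\\ 1+\dfrac K\theta+\dfrac{(1-K)^2}{4K(1-\theta)},&\theta>\theta_{**}.\end{cases} \tag{3.2}$$

For a given run of the algorithm, write

$$v_n=x_n-x_{n-1},\quad f_n=-\alpha\beta_n\eta_nd_n,\quad g_n=x_{n+1}-w_n=f_n-\alpha_nw_n,\quad e_n=v_{n+1}-\frac{\theta_n}\theta v_n.$$

Following [5], let $\pi_n=1+\sum_{j\ge n}\prod_{k=n}^j\theta_k$. Then

$$1\le\pi_n\le T,\qquad\pi_n=1+\theta_n\pi_{n+1}\ge(1-\theta+\theta_n)\pi_{n+1}. \tag{3.3}$$

In the next three lemmas the problem is admissible. The first restates estimates from [10].

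**Lemma 3.1** *For every $n\ge1$:*

(i) $\tau_n\ge\min\{\gamma,\mu l/L\}$ *and* $\tau_n\langle Ay_n,x-y_n\rangle\ge\langle d_n,x-y_n\rangle$ *for all* $x\in\Omega$;

(ii) $\|d_n\|\le(1+\mu)\|w_n-y_n\|$ *and* $\|f_n\|\ge\alpha a\frac{1-\mu}{1+\mu}\|w_n-y_n\|$;

(iii) $\langle w_n-p,f_n\rangle\le-\|f_n\|^2/\rho$.

*Proof* Every step size at most $\mu/L$ passes the test in (d). This and Lemma 2.1 give (i).

By (d), $\|d_n-(w_n-y_n)\|\le\mu\|w_n-y_n\|$. Hence $\langle w_n-y_n,d_n\rangle\ge(1-\mu)\|w_n-y_n\|^2$, which gives $\eta_n\ge0$ and (ii).

Taking $x=p$ in (i) and using Lemma 2.3, we obtain $\langle y_n-p,d_n\rangle\ge0$. Therefore $\langle w_n-p,d_n\rangle\ge\eta_n\|d_n\|^2$. Multiply by $\alpha\beta_n\eta_n$ and use $\alpha\beta_n\le\rho$ to get (iii). □

**Lemma 3.2** *Let $\{n_j\}$ be any sequence of indices. If $w_{n_j}\rightharpoonup q$ and $f_{n_j}\to0$, then $q\in VI(\Omega,A)$.*

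*Proof* By Lemma 3.1, $d_{n_j}\to0$, $y_{n_j}\rightharpoonup q\in\Omega$, and

$$\liminf_{j\to\infty}\langle Ay_{n_j},x-y_{n_j}\rangle\ge0,\quad\forall x\in\Omega.$$

Suppose first that $\langle Ay_{n_j},x-y_{n_j}\rangle\to0$ for every $x\in\Omega$. Subtracting the case $x=q$ and using weak continuity gives $\langle Aq,x-q\rangle=0$, so $q$ is a solution.

Otherwise, along a subsequence, $\langle Ay_{n_j},\bar x-y_{n_j}\rangle\ge\delta>0$ for some $\bar x\in\Omega$. Let $x\in\Omega$, $s\in(0,1)$, and $x^s=(1-s)x+s\bar x$. Then $\langle Ay_{n_j},x^s-y_{n_j}\rangle>0$ for large $j$, so $\langle Ax^s,x^s-y_{n_j}\rangle\ge0$. Let $j\to\infty$, then let $s\to0$, and apply Lemma 2.3. □

**Lemma 3.3** *Put $\phi_n=\|x_n-p\|^2$ and*

$$V_n=\phi_{n-1}+\pi_n(\phi_n-\phi_{n-1})+K\pi_n\|v_n\|^2,\qquad h_n=-2\langle w_n,w_n-p\rangle+\frac4\rho\|g_n\|\|w_n\|.$$

*Then*

$$V_{n+1}\le V_n+\pi_{n+1}\big(\Gamma\epsilon_n^2-c\theta\|e_n\|^2+\alpha_nh_n\big). \tag{3.4}$$

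*Proof* Expand $\phi_{n+1}=\|w_n-p+g_n\|^2$. Lemma 3.1(iii) and $\|f_n\|^2\ge\|g_n\|^2-2\alpha_n\|g_n\|\|w_n\|$ give

$$\phi_{n+1}\le\|w_n-p\|^2-c\|g_n\|^2+\alpha_nh_n.$$

We also have the identities

$$\|w_n-p\|^2=\phi_n+\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2,$$

$$c\|g_n\|^2=c\|v_{n+1}-\theta_nv_n\|^2=K\|v_{n+1}\|^2-\frac K\theta\theta_n^2\|v_n\|^2+c\theta\|e_n\|^2.$$

Insert these relations into the definition of $V_{n+1}$ and use (3.3). This yields

$$V_{n+1}\le V_n+\pi_{n+1}\big(Q(\theta_n)\|v_n\|^2-c\theta\|e_n\|^2+\alpha_nh_n\big).$$

Finally, $Q(\theta_n)\|v_n\|^2\le\Gamma\theta_n^2\|v_n\|^2\le\Gamma\epsilon_n^2$ by (c). □

**Theorem 3.4** *For every admissible problem, each sequence generated by Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\Gamma\min\Big\{\frac\kappa2,\ \frac E{1-\theta}\Big\}, \tag{3.5}$$

*where $0\cdot\infty=0$. In particular, $x_n\to p$ if $E=0$ or $\theta\le\theta_*$.*

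*Proof* Denote the right side of (3.5) by $G$. We may assume that $G<\infty$. Put $S_n=1+\max_{k\le n}\phi_k$, so that $\|v_n\|\le2\sqrt{S_n}$ and $\|w_n-p\|\le3\sqrt{S_n}$. In this proof, $C$ and $C_\delta$ denote constants independent of $n$.

**Claim 1.** For every $\delta>0$ there is $C_\delta$ such that $\langle p,p-w_n\rangle\le\delta S_n+C_\delta\|f_n\|^2$ for all $n$.

Otherwise there are indices $n_j$ with

$$3\|p\|\sqrt{S_{n_j}}\ge\langle p,p-w_{n_j}\rangle>\delta S_{n_j}+j\|f_{n_j}\|^2.$$

Then $\{S_{n_j}\}$ and $\{w_{n_j}\}$ are bounded, and $f_{n_j}\to0$. By Lemma 3.2, a weak cluster point $q$ of $\{w_{n_j}\}$ is a solution. It satisfies $\langle p,p-q\rangle\ge\delta$, which contradicts $p=P_{VI(\Omega,A)}0$.

**Claim 2.** For integers $n>M\ge1$,

$$\|v_n\|\le\frac{2\sqrt{S_n}}M+\sum_{j=n-M}^{n-1}\|e_j\|.$$

We may assume $v_n\neq0$. Put $\hat v=v_n/\|v_n\|$. Since $\sum_{k=n-M+1}^n\langle v_k,\hat v\rangle\le\|x_n-x_{n-M}\|\le2\sqrt{S_n}$, some index $k$ in this range satisfies $\langle v_k,\hat v\rangle\le2\sqrt{S_n}/M$. Iterating $v_{j+1}=(\theta_j/\theta)v_j+e_j$ gives $\|v_n-sv_k\|\le\sum_{j=k}^{n-1}\|e_j\|$ for some $s\in[0,1]$. Taking the inner product with $\hat v$ proves the claim.

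**Claim 3.** Put $\hat\alpha_n=2\pi_{n+1}\alpha_n$. For every $\delta>0$ there are numbers $W_n\ge V_n$ such that, for large $n$,

$$W_{n+1}\le(1-\hat\alpha_n)W_n+\tfrac12\hat\alpha_n\delta S_n+\pi_{n+1}\Gamma\epsilon_n^2. \tag{3.6}$$

From the definitions,

$$\big|V_n-\|w_n-p\|^2\big|\le C\sqrt{S_n}\|v_n\|,\qquad\|w_n\|\le C\sqrt{S_n},\qquad\|g_n\|\le\|v_n\|+\|e_n\|.$$

Hence

$$h_n\le-2V_n+2\langle p,p-w_n\rangle+C\sqrt{S_n}(\|v_n\|+\|e_n\|)$$

and $\|f_n\|^2\le C(\|v_n\|^2+\|e_n\|^2+\alpha_n^2S_n)$. Claim 1, Young's inequality, and $\alpha_n\to0$ now give, for large $n$,

$$h_n\le-2V_n+\tfrac\delta2S_n+C_\delta(\|v_n\|^2+\|e_n\|^2).$$

Choose $M$ with $8C_\delta/M^2\le\delta/2$, and put $D_n=\sum_{j=n-M}^n\|e_j\|^2$. By Claim 2,

$$h_n\le-2V_n+\delta S_n+C_\delta'D_n$$

for another constant $C'_\delta$. Define

$$W_n=V_n+\frac{c\theta}{M+1}\sum_{j=1}^M(M+1-j)\|e_{n-j}\|^2.$$

Then $V_n\le W_n\le V_n+c\theta D_n$. From (3.4) and $\pi_{n+1}\ge1$, we obtain

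$$W_{n+1}\le W_n-\frac{c\theta}{M+1}D_n+\pi_{n+1}\Gamma\epsilon_n^2+\pi_{n+1}\alpha_n\big(-2W_n+\delta S_n+(C_\delta'+2c\theta)D_n\big).$$

The total coefficient of $D_n$ is negative for large $n$, which proves (3.6).

**Claim 4.** The sequence $\{x_n\}$ is bounded, and (3.5) holds.

Take $n_0$ with $\hat\alpha_n<1$ for $n\ge n_0$. Let $G_{n_0}=0$ and $G_{n+1}=(1-\hat\alpha_n)G_n+\pi_{n+1}\Gamma\epsilon_n^2$. Induction gives $0\le G_n\le T\Gamma E_n$, and Lemma 2.4 gives $\limsup G_n\le\Gamma\kappa/2$. Thus $\limsup G_n\le G$. By (3.6), for large $n$,

$$W_{n+1}-G_{n+1}\le(1-\hat\alpha_n)(W_n-G_n)+\tfrac12\hat\alpha_n\delta S_n. \tag{3.7}$$

The definition of $V_{n+1}$ also gives

$$\phi_{n+1}\le\Big(1-\frac1{\pi_{n+1}}\Big)\phi_n+\frac1{\pi_{n+1}}V_{n+1}. \tag{3.8}$$

Take $\delta=1$. Since $\{S_n\}$ is nondecreasing and $\{G_n\}$ is bounded, (3.7) implies $V_{n+1}\le C+S_n/2$. Then (3.8) gives $S_{n+1}\le\max\{S_n,2+2C\}$, so $\{S_n\}$ is bounded.

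For arbitrary $\delta>0$, (3.7) and Lemma 2.4 yield $\limsup V_n\le G+\frac\delta2\sup_nS_n$. Hence $\limsup V_n\le G$. Let $G'>G$. Since $1-1/\pi_{n+1}\le\theta$, (3.8) gives

$$\max\{\phi_{n+1}-G',0\}\le\theta\max\{\phi_n-G',0\}$$

for large $n$. Therefore $\limsup\phi_n\le G'$, and (3.5) follows. □

We turn to the lower bounds, for which we assume

$$\theta>\theta_*,\qquad\beta_n\to b,\qquad\theta_n=\bar\theta_n\ \text{ for all }n. \tag{3.9}$$

Put $\nu_*=\frac12\rho\theta^2T^2\Lambda>0$ and fix $\nu\in(0,\nu_*)$. The *test problem* is Example 2.5 with

$$\Omega=H,\qquad A=B/\gamma,\qquad\sigma=\nu\omega^2.$$

The number $\omega$ is chosen sufficiently small in terms of $\alpha,b,\theta,\mu,\nu$, and $\sup_n\alpha_n$. In particular, the test problem does not depend on $\{\epsilon_n\}$. The constants in $O(\cdot)$ depend only on $\alpha,b,\theta$. We write

$$x_n=(t_n,u_n),\qquad w_n=(s_n,\xi_n),\qquad\Delta_n=t_n-t_{n-1}.$$

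**Lemma 3.5** *Assume (3.9) and consider the test problem. There are an index $N$ and a nonempty open set $\mathcal U\subset H\times H$ with the following property. If $(x_0,x_1)\in\mathcal U$, then there are numbers $U_n,J_n>0$ such that, for $n\ge N$:*

(i) $U_n=(1+O(\omega))|u_n|$, $U_{n+1}=(1+O(\omega))U_n$, *and* $\|v_n\|\le|\Delta_n|+(1+O(\omega))T\rho\omega U_n$;

(ii) *if $\theta_n=\theta$, then $U_{n+1}\ge\exp(\psi)U_n$, where* $\psi=\frac12T\rho(\nu_*-\nu)\omega^2$;

(iii) $\Delta_{n+1}=\theta_n\Delta_n+J_n-\alpha_ns_n$ *and* $0\le(1-\alpha_n)s_n\le\|x_{n+1}\|$;

(iv) $(1-O(\omega))\rho\nu\omega^2U_n^2/\|x_{n+1}\|\le J_n\le O(\omega^2)U_n$.

*Proof* We proceed in four steps.

**Step 1.** *The iteration in coordinates.* For small $\omega$, the operator $B$ is $2\omega$-Lipschitz continuous and $2\omega\le\mu$. Thus $\tau_n=\gamma$, $y_n=w_n-Bw_n$, and $d_n=By_n$. If $Bw_n\ne0$, then $\|By_n\|\ge(1-2\omega)\|Bw_n\|$, and (2.3) gives

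$$\eta_n-1=\frac{\langle Bw_n-By_n,w_n-y_n\rangle-\|Bw_n-By_n\|^2}{\|By_n\|^2}=O(\omega^2).$$

The first coordinate of $y_n$ is $\hat s_n=s_n+2\sigma(\|w_n\|-s_n)\ge s_n$, and the second is $(1-\lambda)\xi_n$. Therefore

$$u_{n+1}=m_n\xi_n,\qquad t_{n+1}=(1-\alpha_n)s_n+J_n, \tag{3.10}$$

where

$$m_n=1-\alpha_n-\alpha\beta_n\eta_n\lambda(1-\lambda),\qquad J_n=2\sigma\alpha\beta_n\eta_n(\|y_n\|-\hat s_n)\ge0.$$

Choose $N$ so that $\alpha_n\le\omega^3$ and $|\beta_n-b|\le\omega^2$ for $n\ge N$. For such $n$, provided $\xi_n\ne0$,

$$m_n=m+O(\omega^3),\qquad m:=1-\rho\lambda(1-\lambda)=1-\mathrm i\rho\omega-\rho(1+\nu)\omega^2+O(\omega^3). \tag{3.11}$$

**Step 2.** *The starting points.* Let $\mathcal U$ be the set of pairs $(x_0,x_1)$ for which

$$|u_N-u_{N-1}|<\rho\omega|u_N|,\qquad t_N>0,\qquad t_{N-1}<(1+\omega)t_N. \tag{3.12}$$

The vector $\eta_nd_n$ is the orthogonal projection of $Bw_n$ onto the span of $By_n$. Hence $x_{n+1}=F_n(w_n)$, where $F_n$ is continuous and positively homogeneous and satisfies

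$$\|F_n(w)-(1-\alpha_n)w\|\le2\|Bw\|\le4\omega\|w\|. \tag{3.13}$$

Also, $\bar\theta_nv_n$ is the projection of $\theta v_n$ onto the ball of radius $\epsilon_n$, so it is continuous in $v_n$. Thus $\mathcal U$ is open.

Take $4\omega<1-\sup_n\alpha_n$. For any $x\in H$, the map $w\mapsto w+(x-F_n(w))/(1-\alpha_n)$ sends a sufficiently large ball into itself, by (3.13). Brouwer's theorem shows that $F_n$ is surjective.

Set $x_N=x_{N-1}=(1,1)$. For $n=N-1,\dots,1$, choose $w_n$ with $F_n(w_n)=x_{n+1}$, and put $x_{n-1}=x_n-(w_n-x_n)/\theta$. Multiply all these points by a small positive number, so that $\theta\|v_n\|\le\epsilon_n$ for $n<N$. By homogeneity, they then form a run of Algorithm 1 that satisfies (3.12). Hence $\mathcal U\ne\emptyset$.

**Step 3.** *The rotating coordinate.* Put $\chi_n=(u_n-u_{n-1})/u_n$. Suppose that $n\ge N$, $u_n\ne0$, and $|\chi_n|\le2T\rho\omega$. Then $\xi_n=(1+\theta_n\chi_n)u_n\ne0$ and $u_{n+1}\neq0$. By (3.11),

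$$\chi_{n+1}=1-\frac1{m_n(1+\theta_n\chi_n)}=-\mathrm i\rho\omega+\theta_n\chi_n+O(\omega^2).$$

Starting from (3.12), induction gives $u_n\ne0$ and $|\chi_n|\le T\rho\omega+O(\omega^2)$ for all $n\ge N$.

Let $\zeta_+=1+O(\omega)$ and $\zeta_-=\theta+O(\omega)$ be the roots of $\zeta^2-m(1+\theta)\zeta+m\theta=0$. Define

$$U_n=T|u_n-\zeta_-u_{n-1}|=T|u_n|\,|1-\zeta_-+\zeta_-\chi_n|.$$

The bound on $\chi_n$ gives (i).

Write $\zeta_+=\exp z$ with $z=O(\omega)$. From $m=\zeta_+^2/((1+\theta)\zeta_+-\theta)$, we get

$$\log m=(1-\theta)z+\tfrac12\theta(1+\theta)z^2+O(\omega^3).$$

On the other hand, (3.11) gives

$$\log m=-\mathrm i\rho\omega-\big(\rho\nu+\tfrac12c\rho^2\big)\omega^2+O(\omega^3).$$

Thus $z=-\mathrm iT\rho\omega+O(\omega^2)$. Taking real parts,

$$(1-\theta)\operatorname{Re}z=\Big[\tfrac12\rho^2\big(\theta(1+\theta)T^2-c\big)-\rho\nu\Big]\omega^2+O(\omega^3)=\rho(\nu_*-\nu)\omega^2+O(\omega^3).$$

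So $\log|\zeta_+|=2\psi+O(\omega^3)$. If $\theta_n=\theta$, then

$$u_{n+1}-\zeta_-u_n=\zeta_+(u_n-\zeta_-u_{n-1})+(m_n-m)\xi_n.$$

It follows that $U_{n+1}\ge(|\zeta_+|-O(\omega^3))U_n$, which proves (ii) for small $\omega$.

**Step 4.** *The coordinate along the ray.* Suppose that $n\ge N$, $t_n>0$, and $t_{n-1}\le(1+\omega)t_n$. Then $s_n\ge(1-\theta\omega)t_n>0$ and

$$t_{n+1}\ge(1-\omega^3)(1-\theta\omega)t_n\ge t_n/(1+\omega).$$

By (3.12) and induction, $s_n>0$ for all $n\ge N$. Now (iii) follows from (3.10).

Since $0<\hat s_n\le\|y_n\|$, we have

$$\frac{|(1-\lambda)\xi_n|^2}{2\|y_n\|}\le\|y_n\|-\hat s_n\le|(1-\lambda)\xi_n|.$$

Moreover, $|\xi_n|=(1+O(\omega))U_n$, and (3.13) gives $\|y_n\|=(1+O(\omega))\|x_{n+1}\|$. These estimates prove (iv). □

Put $\tilde t_n=t_{n-1}+\pi_n\Delta_n$. By (3.3) and Lemma 3.5(iii),

$$\tilde t_{n+1}-\tilde t_n=\pi_{n+1}(J_n-\alpha_ns_n),\qquad n\ge N. \tag{3.14}$$

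**Theorem 3.6** *Assume (3.9) and consider the test problem. There is $c_0>0$, independent of $\{\epsilon_n\}$, with the following property. For every nonincreasing $\{\epsilon_n\}$ and every $(x_0,x_1)$ in the corresponding set $\mathcal U$,*

$$c_0E\le\limsup_{n\to\infty}\|x_n-p\|^2\le\frac{\Gamma}{1-\theta}E. \tag{3.15}$$

*The value $E=\infty$ is allowed.*

*Proof* The upper bound follows from Theorem 3.4. For the lower bound, suppose that $\limsup\|x_n\|<R<\infty$. It suffices to prove $E\le CR^2$. Here and below, the constants $C,C_1,C_2$ depend only on $\alpha,b,\theta,\nu,\omega$.

Increase $N$ so that $\|x_n\|\le R$ for $n\ge N-1$. Put $Y_n=|\Delta_n|+U_n$. For $N\le j<n$, the symbol $\sum$ denotes summation over $j\le k<n$.

**Claim 1.** We have

$$\sum Y_k\le CR+C\sum U_k,\qquad\sum Y_k^2\le CR^2\Big(1+\sum\alpha_k\Big). \tag{3.16}$$

Since $|\tilde t_k|\le CR$, summing (3.14) gives

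$$\sum J_k\le CR+T\sum\alpha_ks_k,\qquad\sum\alpha_ks_k\le CR+T\sum J_k.$$

Lemma 3.5(iii) also gives

$$\sum|\Delta_k|\le T\Big(2R+\sum J_k+\sum\alpha_ks_k\Big).$$

The first estimate in (3.16) now follows from $J_k\le CU_k$. The second follows from $s_k\le2R$, $U_k^2\le CRJ_k$, and $\Delta_k^2\le2R|\Delta_k|$.

**Claim 2.** Put $q_k=\max\{0,\log(\epsilon_k/U_k)\}$. For $r=1,2$,

$$\psi\sum\epsilon_k^r+\epsilon_n^rq_n\le\epsilon_j^rq_j+18\sum Y_k^r. \tag{3.17}$$

For small $\omega$, we have $\psi\le1$, $\|v_k\|\le Y_k$, and $U_{k+1}\ge U_k/2$. Since $\epsilon_{k+1}\le\epsilon_k$, it follows that $q_{k+1}\le q_k+1$ for every $k\geq N$.

If $\epsilon_k\ge3Y_k$, then $\theta_k=\theta$ and $q_k\ge1$. In this case Lemma 3.5(ii) gives $q_{k+1}\le q_k-\psi$. If $\epsilon_k<3Y_k$, we use $\psi+q_{k+1}\le q_k+2$ instead. In both cases,

$$\psi\epsilon_k^r+\epsilon_{k+1}^rq_{k+1}\le\epsilon_k^rq_k+2(3Y_k)^r.$$

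Summation proves (3.17).

**Claim 3.** Either $E=0$, or $\epsilon_n^2q_n\le CR^2$ for all large $n$.

Combining (3.16) with (3.17) for $r=1$ gives

$$\psi\sum\epsilon_k+\epsilon_nq_n\le\epsilon_jq_j+CR+C_1\sum U_k. \tag{3.18}$$

Call an index $k\ge N$ *saturated* if $2C_1U_k\ge\psi\epsilon_k$.

If only finitely many indices are saturated, fix $j$ beyond all of them and let $n\to\infty$ in (3.18). Then $\{\epsilon_k\}$ is summable, and so $E=0$.

Otherwise, for large $n$, let $j$ be the last saturated index before $n$. Then $\epsilon_n\le\epsilon_j\le CU_j\le CR$ and $q_j\le C$. In (3.18), the terms $C_1U_k$ with $j<k<n$ are absorbed by the left side. Hence $\epsilon_nq_n\le CR$, and the claim follows.

**Claim 4.** We have $E\le CR^2$.

We may assume the second alternative in Claim 3. By (3.16) and (3.17) with $r=2$, for all large $j<n$,

$$\sum\epsilon_k^2\le Z\Big(1+\sum\alpha_k\Big),\qquad Z=C_2R^2.$$

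Since $E_{k+1}-E_k=\epsilon_k^2-\alpha_kE_k$, we obtain

$$E_n\le E_j+Z+\sum\alpha_k(Z-E_k). \tag{3.19}$$

If $E_k>2Z$ for all large $k$, then (a) and (3.19) force $E_n\to-\infty$, which is impossible. Thus $E_j\le2Z$ for infinitely many $j$. For large $n$, take the last such $j<n$. Then (3.19) gives $E_n\le4Z$, and the proof is complete. □

For regularly behaved tolerances, the same example gives an explicit constant and a lower bound on the rate of convergence.

**Theorem 3.7** *Assume (3.9), and let $0<\Lambda'<\Lambda$. Suppose that a positive sequence $\{r_n\}$ satisfies*

$$\frac{\epsilon_{n+1}}{\epsilon_n}\to1,\qquad\frac{\epsilon_n^2}{\alpha_nr_n^2}\to1,\qquad\frac{r_{n+1}}{r_n}=1+o(\alpha_n).$$

*Then $\nu$ and $\omega$ can be chosen so that, for the test problem and every $(x_0,x_1)\in\mathcal U$,*

$$\limsup_{n\to\infty}\frac{\|x_n-p\|^2}{r_n^2}\ge\frac{\Lambda'}2.$$

*Proof* Choose $\nu<\nu_*$ with $\Lambda\nu/\nu_*>\Lambda'$, and then choose $\omega$ small. Suppose that the conclusion fails. Then $\|x_n\|\le Rr_n$ for large $n$, where $R^2=\Lambda'/2$. Below, $o(\cdot)$ refers to $n\to\infty$ with $\omega$ fixed. By Lemma 3.5(iii),

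$$\alpha_ns_n\le(R+o(1))\alpha_nr_n=o(\epsilon_n). \tag{3.20}$$

**Claim 1.** We have $|\Delta_n|\le O(\omega^2)U_n+o(\epsilon_n)$.

Lemma 3.5 and (3.20) give

$$|\Delta_{n+1}|\le\theta|\Delta_n|+C\omega^2U_n+o(\epsilon_n),\qquad U_{n+1}\ge\tfrac{1+\theta}2U_n,$$

where $C$ depends only on $\alpha,b,\theta$. Hence $Z_n=\max\{0,|\Delta_n|-2TC\omega^2U_n\}$ satisfies $Z_{n+1}\le\theta Z_n+o(\epsilon_n)$. Since $\epsilon_{n+1}/\epsilon_n\to1$, it follows that $Z_n=o(\epsilon_n)$.

**Claim 2.** For large $n$,

$$U_n\ge(1-O(\omega))\frac{\epsilon_n}{\theta T\rho\omega}. \tag{3.21}$$

By Claim 1 and Lemma 3.5(i),

$$\|v_n\|\le(1+O(\omega))T\rho\omega U_n+o(\epsilon_n).$$

So there is a number $P=(1-O(\omega))/(\theta T\rho\omega)$ such that, for large $n$, the inequality $U_n/\epsilon_n<P$ implies $\theta\|v_n\|\le\epsilon_n$. In that case $\theta_n=\theta$, and Lemma 3.5(ii) shows that $U_n/\epsilon_n$ grows by a factor of at least $\exp(\psi/2)$ in the next step.

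In any step with $n$ large, this ratio is multiplied by at least $1-O(\omega)$. It therefore reaches $P$ and afterwards stays above $(1-O(\omega))P$. This proves (3.21).

Finally, combine (3.21) with Lemma 3.5(iv). For large $n$,

$$J_n\ge(1-O(\omega))\frac{\nu}{\rho\theta^2T^2}\cdot\frac{\alpha_nr_n}R=(1-O(\omega))\frac\nu{\nu_*}\cdot\frac\Lambda2\cdot\frac{\alpha_nr_n}R.$$

By the choice of $\nu$ and $\omega$, and by (3.20), there is $\delta>0$ such that $J_n-\alpha_ns_n\ge\delta\alpha_nr_n$ for large $n$. The sequence $\{\tilde t_n/r_n\}$ is bounded. However, (3.14) gives

$$\frac{\tilde t_{n+1}}{r_{n+1}}-\frac{\tilde t_n}{r_n}\ge(\delta-o(1))\alpha_n,$$

which contradicts $\sum\alpha_n=\infty$. □

**Corollary 3.8** *Assume (3.9). Let $\mathcal W$ be the supremum of $\limsup\|x_n-p\|^2$ over all admissible problems and all starting points.*

(i) *Suppose that $\{\epsilon_n\}$ is nonincreasing. Then $x_n\to p$ for all admissible problems and starting points if and only if $E=0$. All these runs are bounded if and only if $E<\infty$.*

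(ii) *Suppose that $\theta\le\theta_{**}$, $\epsilon_{n+1}/\epsilon_n\to1$, and $\epsilon_n^2/\alpha_n\to\kappa\in(0,\infty)$. Then*

$$\mathcal W=\frac{\Lambda\kappa}2.$$

*The supremum is unchanged if only monotone problems in $\mathbb R^3$ are allowed.*

*Proof* Part (i) follows from Theorems 3.4 and 3.6. For (ii), Theorem 3.4 and (3.2) give $\mathcal W\le\Lambda\kappa/2$. The reverse inequality follows from Theorem 3.7 with $r_n=\sqrt\kappa$ by letting $\Lambda'\uparrow\Lambda$. □

## 4 Numerical examples

The values in this section are computed from the formulas of Sect. 3, and no simulation is involved. As in the experiments of [10], we take

$$\alpha=1.8,\qquad\beta_n=\frac{1-\alpha_n}2,\qquad\theta_n=\bar\theta_n.$$

Thus $b=1/2$, $\rho=0.9$, and $c=11/9$.

**Example 4.1** Table 1 lists the two thresholds for several values of $\rho$.

**Table 1** The thresholds, rounded to three decimals

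| $\rho$ | 0.5 | 0.9 | 1 | 1.5 | 1.8 |
|---|---|---|---|---|---|
| $\theta_*$ | 0.500 | 0.363 | 0.333 | 0.186 | 0.086 |
| $\theta_{**}$ | 0.785 | 0.627 | 0.586 | 0.354 | 0.169 |

The experiments in [10] use $\theta=0.35$, just below $\theta_*\approx0.363$. By Theorem 3.4, the method converges there for every choice of $\{\epsilon_n\}$. At $\theta=0.37$, this is no longer true.

**Example 4.2** Let $\theta=1/2$, so that $\Lambda=16/9$. Take $\alpha_n=(n+1)^{-p_1}$ and $\epsilon_n=(n+1)^{-p_2}$, with $0<p_1\le1$ and $p_2>0$. The theorem of [10] covers $p_2>p_1$. Corollary 3.8 and (2.1) give the complete classification in Table 2.

**Table 2** Worst-case behavior for $\theta=1/2$

| Exponents | Behavior over admissible problems |
|---|---|
| $p_2>p_1/2$ | Every run converges strongly to $p$. |
| $p_2=p_1/2$ | Every run is bounded, and $\mathcal W=8/9$. |
| $p_2<p_1/2$ | The test problem has an open set of unbounded runs. |

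**Example 4.3** Keep $\theta=1/2$, and take $p_1=0.7$ and $p_2=2$, so that all parameter conditions of [10] hold. Apply Theorem 3.7 with $r_n=(n+1)^{-1.65}$ and $\Lambda'=3/2$. This gives a monotone problem and an open set of starting points for which

$$\limsup_{n\to\infty}n^{3.3}\|x_n-p\|^2\ge\tfrac34.$$

Now run the same problem with $\theta_n=0$. Here $p=0$, and [10, Lemma 3.2] gives $\|z_n\|\le\|x_n\|$. Hence $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|$, and the error decays faster than every power of $n$. On this problem, the capped inertial step turns superpolynomial convergence into convergence that is at best polynomial.

## 5 Conclusion

We have shown that the inertial tolerance in the method of Tian and Xu can be enlarged from $o(\alpha_n)$ to $o(\sqrt{\alpha_n})$ for every admissible problem. Under (3.9) and for nonincreasing tolerances, the exact requirement is $E_n\to0$, and one monotone problem in $\mathbb R^3$ shows that nothing weaker suffices. For $\theta_*<\theta\le\theta_{**}$ and the tolerances of Corollary 3.8(ii), the worst-case squared asymptotic error equals $\Lambda\kappa/2$. For $\theta>\theta_{**}$ and the same tolerances, our results place it between $\Lambda\kappa/2$ and $\Gamma\kappa/2$, and its exact value remains open.
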